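\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1.3in, bottom=1.3in, left=1.15in, right=1.15in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title[A Phase Transition at $\delta=1/n$]{A Phase Transition at $\delta=1/n$ in the One-bit Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The one-bit Johnson-Lindenstrauss Lemma maps any $n$ points of a sphere into the Hamming cube of dimension $m=\lceil\delta^{-2}\ln n\rceil$, and changes normalized geodesic distances by at most $\delta$. The linear lemma has a bound of the same order, which stops being sharp near $\delta=n^{-1/2}$ because $n$ dimensions always suffice. We show that the one-bit bound stays sharp, up to an arbitrarily small loss in the exponent, until $\delta=1/n$ and no further. For each $0<\epsilon<1$ we construct a set of at most $n$ points on which every map with error $\delta$, even one designed for that set, needs $m\geq c_\epsilon\min(n,1/\delta)^{2-\epsilon}$. So at accuracy $1/n$ the Hamming cube needs $n^{2-o(1)}$ dimensions, where Euclidean space needs at most $n$. The lower bound also holds for maps into $\ell_1^m$. The proof uses two Gaussian lattices to force the bits to behave like hyperplanes, and Fourier positivity to count those hyperplanes.
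\end{abstract}

\maketitle

\section{Introduction}

Dimension reduction replaces a data set by a short description from which its distances can still be read. The Johnson-Lindenstrauss Lemma (J-L Lemma) \cite{JL} does this with a linear map. For $n$ points in a Euclidean space of arbitrary dimension, the target dimension needed for distortion $1+\delta$ is now known to be of order
\begin{equation}\label{e:linear}
\min\bigl\{n,\ \delta^{-2}\ln(2+\delta^2n)\bigr\}.
\end{equation}
The lower bound is due to Larsen-Nelson \cite{LN} and Alon-Klartag \cite{AK}, and the upper bound in the full range to Jain \cite{Jain}. In particular, the power $\delta^{-2}$ is correct only down to $\delta\approx n^{-1/2}$.

In the one-bit context the points lie on a unit sphere with the normalized geodesic metric, and the target is the Hamming cube $\mathbb H_m$. A map that changes all distances by at most $\delta$ is called a $\delta$-RIP. Random hyperplanes give one when
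\begin{equation}\label{e:onebit}
m\geq\delta^{-2}\ln n,
\end{equation}
see \cite{PV,BL,BKS}. Bah, Kagy and Smith \cite{BKS} stress that this is nearly the classical linear bound, and they exhibit a phase transition for the random map on orthogonal vectors. We ask how far the agreement between the two lemmas extends when every map is allowed.

The known lower bounds stop where \eqref{e:linear} does. For $\delta\geq n^{-1/2}$, Alon's rank theorem \cite{Alon} and the counting arguments of \cite{LN,AK} show that the power $\delta^{-2}$ is needed. But a rank is at most $n$, and all distances can be recorded with $O(n\ln(1/\delta))$ bits per point, so neither method can give more than that. There are also lower bounds for maps chosen before the set is seen \cite{YCP,DMS}, and for tessellations of the whole sphere \cite{BLdisc}. These do not apply to a map designed for a given finite set.

Let $m_H(n,\delta)$ be the least $M\geq1$ such that every set of at most $n$ points, in a sphere of any dimension, has a $\delta$-RIP into $\mathbb H_m$ for some $m\leq M$. Define $m_1(n,\delta)$ in the same way with target $\ell_1^m$. Our main result is the following.

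\begin{theorem}\label{t:main}
For every $0<\epsilon<1$ there is $c_\epsilon>0$ such that, for all $n\geq2$ and $0<\delta<1$,
\[
m_H(n,\delta)\geq m_1(n,\delta)\geq c_\epsilon\min(n,1/\delta)^{2-\epsilon}.
\]
The sets that give this bound lie in a sphere of dimension $O(1/\epsilon)$.
\end{theorem}

Thus $1/\delta$ points already force $\delta^{-2+o(1)}$ bits per point. In particular, the one-bit analogue of \eqref{e:linear} is false by a power of $n$. Simple upper bounds show that $\delta=1/n$ is exactly where the exponent changes.

\begin{corollary}\label{c:phase}
Fix $\alpha>0$, let $n=\lceil\delta^{-\alpha}\rceil$, and let $\delta\to0$. Then
\[
m_H(n,\delta)=\delta^{-2+o(1)}\quad\text{if }\alpha\geq1,\qquad
m_H(n,\delta)\leq\delta^{-1-\alpha+o(1)}\quad\text{if }\alpha<1.
\]
For every $\alpha>0$ we have $m_1(n,\delta)=\delta^{-2\min(\alpha,1)+o(1)}$.
\end{corollary}

We do not determine the factors hidden in the $o(1)$, or the exact exponent of $m_H$ when $\alpha<1$.

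The set in Theorem \ref{t:main} consists of the directions of two lattice boxes that are almost orthogonal. A pair of points, one from each box, tests one of about $n^2$ frequencies. If the bits were hyperplanes, a positivity argument would show that about $n^2$ of them are needed to pass all these tests. Most of the work goes into showing that arbitrary bits can do no better.

Several ingredients are classical. Halfspaces maximize the Gaussian barycenter, and this fact underlies the halfspace test of \cite{MORS}. We prove a lattice version whose error is about $1/n$, where random points would give about $n^{-1/2}$. Keeping only the diagonal of a nonnegative Fourier sum is the Cassels-Montgomery method, and we also use the majorant principle for such sums; see \cite{Mont} for both. Our filter is discretized by Maurey's sampling argument.

Background is collected in \S\ref{s:background}, and the upper bounds are in \S\ref{s:upper}. We construct the set in \S\ref{s:rigid} and the filter in \S\ref{s:filter}. The lower bound and the phase transition are proved in \S\ref{s:phase}.

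\section{Background}\label{s:background}

\subsection*{Hamming Cube and Cuts}
The cube $\mathbb H_m=\{-1,1\}^m$ has the metric $\frac1m\#\{j:x_j\neq y_j\}$. After scaling it is a subset of $\ell_1^m$, so $m_1\leq m_H$. A \emph{cut} of a set $\X$ is a function $f:\X\to\{-1,1\}$. Its cut metric is $\mathbf 1\{f(x)\neq f(y)\}$.

\subsection*{Geodesic Distance}
On $\mathbb S^{N-1}$ put $d_{geo}(x,y)=\frac1\pi\cos^{-1}(x\cdot y)$. Let $\theta$ be uniform on $\mathbb S^{N-1}$, and set $\sgn0=0$. For $w,w'\in\R^N$ define
\[
K(w,w')=\E_\theta\,\sgn(\theta\cdot w)\sgn(\theta\cdot w').
\]
By the Crofton formula, $K=1-2d_{geo}$ on the sphere. So $d_{geo}$ is an average of cut metrics.

\subsection*{The Restricted Isometry Property}
A map $F$ from $\X\subset\mathbb S^{N-1}$ to a metric space $Y$ is a $\delta$-RIP if
\[
|d_Y(Fx,Fy)-d_{geo}(x,y)|\leq\delta\qquad\text{for all }x,y\in\X.
\]

\subsection*{Hoeffding's Inequality}
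A sum of $M$ independent variables, each confined to an interval of length one, differs from its mean by more than $t$ with probability at most $2e^{-2t^2/M}$.

\subsection*{Poisson Summation}
We write $\hat h(\zeta)=\int h(w)e^{\ii\zeta\cdot w}\,dw$, with a sum in place of the integral when $h$ is a discrete measure. If $h$ is continuous with Gaussian decay and the series on the right converges absolutely, then
\[
\sum_{x\in\Z^N}h(x+z)=\sum_{\xi\in2\pi\Z^N}\hat h(\xi)e^{-\ii\xi\cdot z}.
\]

\subsection*{Parameters}
From \S\ref{s:rigid} on we fix an integer $d\geq2$, and $L$ is a power of two that is large in terms of $d$. We put
\[
N=2d,\qquad \ell=\ln L,\qquad \delta=L^{-d}.
\]
Constants $C,c>0$ depend only on $d$, and $o(1)$ refers to $L\to\infty$. A quantity is \emph{negligible} if it is at most $Ce^{-c\ell^2}$. This is smaller than any fixed power of $\delta$.

\subsection*{Two Gaussian Lattices}
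Let $S$ be the diagonal matrix whose first $d$ entries are $L$ and whose last $d$ entries are $\ell$. Let $\gamma$ be the density of the centered Gaussian with covariance $S^2$. Let $\mu$ be the probability measure on $\Z^N$ proportional to $\gamma$, and write $\E_x$ for its expectation. Poisson summation gives
\begin{equation}\label{e:mu}
\hat\mu\geq0\ \text{ on }\R^N,\qquad \gamma/2\leq\mu\leq\gamma\leq\delta\ell^{-d}\ \text{ on }\Z^N.
\end{equation}
The set $\Lambda=\{x\in\Z^N:|S^{-1}x|\leq\ell\}$ has at most $CL^d\ell^{3d}$ points. For $|z|\leq2$, the sum $\sum_{x\in\Z^N\setminus\Lambda}(1+|x|)\gamma(x+z)$ is negligible, and
\begin{equation}\label{e:shift}
\gamma(x+z)\geq c\gamma(x)\qquad(x\in\Lambda).
\end{equation}
Exchanging the first and last $d$ coordinates defines $S',\gamma',\mu',\Lambda'$. We write $\E_y$ for expectation under $\mu'$. Every statement about unprimed objects has a primed version with the same proof.

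\section{Two Upper Bounds for the Restricted Isometry Property}\label{s:upper}

We start with the easy side of the transition. The arguments are standard. The bound on $m_1$ is a form of Ball's \cite{Ball}.

\begin{theorem}\label{t:upper}
For $n\geq2$ and $0<\delta<1$ we have $m_1(n,\delta)\leq n^2/2$ and
\[
m_H(n,\delta)\leq\min\Bigl\{\bigl\lceil\delta^{-2}\ln n\bigr\rceil,\ \bigl\lceil2\delta^{-1}n\sqrt{\ln n}\,\bigr\rceil\Bigr\}.
\]
\end{theorem}

\begin{proof}
Take $m$ independent hyperplane cuts. By Hoeffding's inequality they fail to give a $\delta$-RIP with probability at most $2\binom n2e^{-2\delta^2m}$. This is less than one under \eqref{e:onebit}.

By Carath\'eodory's theorem, the restriction of $d_{geo}$ to $n$ points is a convex combination of at most $\binom n2+1\leq n^2/2$ cut metrics, with weights $p_j$. This gives the bound on $m_1$. Now round each $mp_j$ independently to a neighboring integer, preserving its mean, and take that many copies of the $j$th cut. Put $t=n\sqrt{\ln n}$. Consider the total number of cuts and, for each pair, the number that separate it. Each of these at most $n^2/2$ counts differs from its mean by more than $t$ with probability at most $2n^{-4}$. Fix an outcome in which none does, and add or delete at most $t$ cuts so that exactly $m$ remain. The result is a $(2t/m)$-RIP.
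\end{proof}

\section{A Set on Which the Bits Are Close to Hyperplanes}\label{s:rigid}

Let $Z$ be a finite subset of the ball of radius $2$ in $\R^N$, with $0\in Z=-Z$. It will be chosen in \S\ref{s:filter}. Define
\begin{equation}\label{e:X}
W=\bigl((\Lambda\cup\Lambda')+Z\bigr)\setminus\{0\},\qquad \X=\{w/|w|:w\in W\}.
\end{equation}
We show that a $\delta$-RIP on $\X$ is made of cuts that are close to one hyperplane on $\Lambda+Z$ and to a similarly oriented hyperplane on $\Lambda'+Z$.

\begin{theorem}\label{t:rigid}
Suppose that $\X$ has a $\delta$-RIP into $\ell_1^m$. Then there are a finite probability space $I$, divided into at most $m$ classes, functions $f_i:\R^N\to\{-1,0,1\}$, and unit vectors $G_i,G_i'$ that depend only on the class of $i\in I$, with the following properties.
\begin{itemize}
\item[(a)] $|\E_if_i(w)f_i(w')-K(w,w')|\leq10\delta$ for all $w,w'\in W\cup\{0\}$.
\item[(b)] We have
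\[
\E_i\max_{z\in Z}\E_x\,|G_i\cdot(x+z)|\,\bigl|f_i(x+z)-\sgn(G_i\cdot(x+z))\bigr|\leq C|Z|L^2\delta,
\]
and the same holds for $G_i'$ and $\mu'$.
\item[(c)] $\mathbb P_i(G_i\cdot G_i'<1/2)\leq CL^3\delta$.
\end{itemize}
\end{theorem}

For a map into $\mathbb H_m$, one can take the $f_i$ to be its $m$ bits. The first lemma handles a general map $F=(F_1,\dots,F_m)$ into $\ell_1^m$.

\begin{lemma}
There are functions $f_i$ satisfying \textup{(a)} that equal $\pm1$ on $W$ and vanish elsewhere. If $i,j$ are in the same class, then $f_i\leq f_j$ everywhere or $f_j\leq f_i$ everywhere.
\end{lemma}

\begin{proof}
The metric $|F_j(x)-F_j(y)|$ is a finite nonnegative combination of the metrics of the nested cuts that equal $1$ on $\{F_j>t\}$. These cuts form the $j$th class.

Fix $x_0\in\X$, and note that $-x_0\in\X$. The cuts that separate $x_0$ from $-x_0$ have total weight within $\delta$ of $1$. Delete all other cuts. For $x\in\X$, the deleted cuts that separate $x$ from $x_0$ have weight
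\[
\tfrac12\bigl(\|F(x)-F(x_0)\|_1+\|F(x)-F(-x_0)\|_1-\|F(x_0)-F(-x_0)\|_1\bigr)\leq\tfrac32\delta.
\]
So the deletion changes each distance by at most $3\delta$. Normalizing the remaining weights to a probability changes it by at most $\delta$ more. The total error is at most $5\delta$. Extend each cut to $W$ by $f_i(w)=f_i(w/|w|)$, and by zero elsewhere. Since $K=1-2d_{geo}$, this gives (a).
\end{proof}

We measure the distance from a cut to a hyperplane with the symmetric measure
\[
\lambda=\frac1{2|Z|}\sum_{z\in Z}\sum_{x\in\Z^N}\bigl(\gamma(x)[x]+\gamma(x+z)[x+z]\bigr),
\]
where $[w]$ is the unit mass at $w$. Put $\beta_0=\sqrt{2/\pi}$, and for $g\neq0$ put
\[
\mathcal N(g)=\frac1{|Sg|}\int|g\cdot w|\,d\lambda(w).
\]
With $\gamma$ in place of $\lambda$, this would be identically $\beta_0$. For $\lambda$, the error is essentially of one sign, and it is small on average.

\begin{lemma}\label{l:zonoid}
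We have $\mathcal N(g)\leq\beta_0+\delta$ for every $g\neq0$, and $\E_\theta\,\mathcal N(\theta)\geq\beta_0-CL\delta$.
\end{lemma}

\begin{proof}
We may take $|g|=1$. Let
\[
\beta(t)=\beta_0\int_0^\infty se^{-s^2/2}\cos(ts)\,ds.
\]
Integration by parts gives $\beta(t)=-\beta_0t^{-2}+O(t^{-4})$ for large $t$. So $\beta$ is eventually negative, and
\[
\beta(t)\leq Ce^{-t^2/2},\qquad|\beta(t)|\leq C(1+t^2)^{-1}.
\]
Let $a_\xi$ and $b_\xi$ be the lengths of the components of $S\xi$ parallel and perpendicular to $Sg$. The Fourier transform of $|g\cdot w|\gamma(w)/|Sg|$ at $\xi$ is $\beta(a_\xi)e^{-b_\xi^2/2}$. For $\xi\in2\pi\Z^N\setminus\{0\}$, its absolute value is at most $C|\xi|^{-2}e^{-b_\xi^2/4}$. This is summable, since $b_\xi\geq\dist(\xi,\R g)$. Poisson summation gives
\[
\mathcal N(g)=\beta_0+\sum_{\xi\neq0}\beta(a_\xi)e^{-b_\xi^2/2}\cdot\frac1{|Z|}\sum_{z\in Z}\frac{1+\cos(\xi\cdot z)}2.
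\]
The last factor lies in $[0,1]$. Hence $\mathcal N(g)-\beta_0\leq C\sum_{\xi\neq0}e^{-|S\xi|^2/2}$, which is negligible.

For the average, use
\[
e^{-b_\xi^2/4}=\frac{|Sg|}{2\sqrt\pi}\int_\R e^{-|S(\xi-\omega g)|^2/4}\,d\omega.
\]
Take $g=\theta$ and pass to polar coordinates. Since $|Sg|\leq L$,
\[
\E_\theta\,e^{-b_\xi^2/4}\leq CL\int_{\R^N}e^{-|S(\xi-\zeta)|^2/4}|\zeta|^{1-N}\,d\zeta\leq CL\delta|\xi|^{1-N}.
\]
Indeed, the region $|\zeta|\geq|\xi|/2$ contributes at most $C|\xi|^{1-N}/\det S$ to the integral, and the rest at most $C|\xi|e^{-\ell^2|\xi|^2/16}$. The lemma follows because $\sum_{\xi\neq0}|\xi|^{-N-1}$ converges.
\end{proof}

\begin{lemma}\label{l:defect}
There are unit vectors $G_i$, constant on each class, such that the defects
\[
D_i=\int|G_i\cdot w|\,|f_i(w)-\sgn(G_i\cdot w)|\,d\lambda(w)
\]
satisfy $\E_iD_i\leq CL^2\delta$.
\end{lemma}

\begin{proof}
Consider the barycenters
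\[
v_i=\int f_i(w)S^{-1}w\,d\lambda(w),\qquad v(\theta)=\int\sgn(\theta\cdot w)S^{-1}w\,d\lambda(w).
\]
Pairing $v(\theta)$ with $S\theta/|S\theta|$ shows that $|v(\theta)|\geq\mathcal N(\theta)$. Expand the squared norms as double integrals and apply (a), noting that the atoms of $\lambda$ outside $W\cup\{0\}$ contribute negligibly. With Lemma \ref{l:zonoid}, this gives
\begin{equation}\label{e:bary}
\E_i|v_i|^2\geq\E_\theta|v(\theta)|^2-C\delta\geq\beta_0^2-CL\delta.
\end{equation}
Choose $g_i$ with $|Sg_i|=1$ and $Sg_i\cdot v_i=|v_i|$. Then
\[
0\leq\int|g_i\cdot w|\,|f_i(w)-\sgn(g_i\cdot w)|\,d\lambda=\mathcal N(g_i)-|v_i|\leq\beta_0+\delta-|v_i|.
\]
In particular $|v_i|\leq\beta_0+\delta$, so \eqref{e:bary} implies $\E_i|v_i|\geq\beta_0-CL\delta$. Since $|g_i|\geq1/L$, the vectors $G_i=g_i/|g_i|$ satisfy $\E_iD_i\leq CL^2\delta$.

It remains to make them constant on classes. Put $O_i=\int|f_i(w)+f_i(-w)|\,d\lambda$. Applying (a) to antipodal pairs gives $\E_iO_i\leq C\delta$. If $i,j$ are in the same class, the ordering of $f_i,f_j$ and the symmetry of $\lambda$ give
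\[
\int|f_i-f_j|\,d\lambda=\Bigl|\int(f_i-f_j)\,d\lambda\Bigr|\leq O_i+O_j.
\]
In each class choose $j$ minimizing $D_j+L^2O_j$, and use $G_j$ for the whole class. As $|w|\leq L^2$ on $W$, the new defect of $i$ is at most $D_j+L^2(O_i+O_j)\leq D_i+2L^2O_i$.
\end{proof}

Define $G_i'$ and $D_i'$ in the same way from $\gamma'$. By \eqref{e:mu} and \eqref{e:shift}, the quantity inside $\E_i$ in (b) is at most $C|Z|D_i$ plus a negligible term. This proves (b). The next lemma completes the proof of Theorem \ref{t:rigid}.

\begin{lemma}
Property \textup{(c)} holds.
\end{lemma}

\begin{proof}
We first show that for every unit vector $G$, the set
\[
A_G=\{x\in\Z^N:|S^{-1}x|\leq3,\ 1\leq G\cdot x\leq2\}
\]
has at least $c\det S/L$ points. There are at least $c\det S$ lattice points with $|S^{-1}x|\leq1$, and they satisfy $|G\cdot x|\leq L$. So at least $c\det S/L$ of them have $G\cdot x$ in one interval of length one. Subtracting one of these from all of them gives as many points with $|S^{-1}x|\leq2$ and $|G\cdot x|\leq1$. Some coordinate of $G$ has absolute value in $[N^{-1/2},1]$. A bounded number of steps in that coordinate moves each point into $A_G$, and this map has bounded multiplicity.

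Call $(x,h)$ a \emph{violation} for $i$ if $f_i(x)=f_i(h)=-f_i(x+h)\neq0$. When $x,h,x+h\in W$, the indicator of a violation is
\[
\tfrac14\bigl(1+f_i(x)f_i(h)-f_i(x)f_i(x+h)-f_i(h)f_i(x+h)\bigr).
\]
This expression vanishes for hyperplane cuts, so by (a) its mean is at most $8\delta$. Let $V_i$ be the sum of $\gamma(x)+\gamma'(x)$ over all violations with $x,h\in\Z^N$ and $|h|\leq12+3\sqrt N$. Then $\E_iV_i\leq C\delta$.

Suppose that $G_i\cdot G_i'<1/2$. A lattice point $h$ nearest to $(6+\sqrt N)(G_i'-G_i)$ satisfies
\[
|h|\leq12+3\sqrt N,\qquad G_i\cdot h\leq-3,\qquad G_i'\cdot h\geq3.
\]
Assume first that $f_i(h)=1$, and let $x\in A_{G_i}$. Then $G_i\cdot x\geq1$ and $G_i\cdot(x+h)\leq-1$. Either $f_i$ disagrees with the hyperplane $G_i$ at one of these two points, or $(x,h)$ is a violation. At both points $\gamma\geq c/\det S$. Summing over $x$ gives $D_i+V_i\geq c/L$.

If $f_i(h)=-1$, the same argument in the primed lattice, with $-2\leq G_i'\cdot x\leq-1$, gives $D_i'+V_i\geq c/L$. Markov's inequality and Lemma \ref{l:defect} now give (c).
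\end{proof}

\section{A Filter with a Positive Fourier Transform}\label{s:filter}

We next find a combination of translates that turns a halfspace into a function with a nonnegative Fourier transform. The number of translates must be a power of $L$ that does not grow with $d$.

We use the smoothed sign function
\[
\sigma(t)=\frac1\pi\int_\R(1-\delta|\omega|)_+\frac{\sin\omega t}{\omega}\,d\omega.
\]
It is odd, and its derivative $2\delta(1-\cos(t/\delta))/(\pi t^2)$ is nonnegative with integral $2$. Hence
\begin{equation}\label{e:soft}
|\sigma|\leq1,\qquad|t|\,|\sgn t-\sigma(t)|\leq C\delta.
\end{equation}
Fix a smooth radial $\varphi\geq0$, supported in the unit ball of $\R^N$, with integral one and $\hat\varphi\geq0$. A self-convolution will do. We regard $\hat\varphi$ as a function of the radius, and note that $\hat\varphi\geq\cos1$ on $[0,1]$. Put $\eta=1/d$, so that $\delta^{-\eta}=L$. With $\rho$ running over the powers of two in $[\delta,1]$, define
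\[
p(\omega)=\frac{(1-\delta|\omega|)_+}{\pi}\sum_\rho\rho^{1+\eta}|\rho\omega|^{2N}\hat\varphi(\rho|\omega|),\qquad
\psi(t)=\int p(\omega)e^{\ii\omega t}\,d\omega.
\]
Then $p$ is even and nonnegative, and $|\psi|\leq\int p\leq C$. Keeping a single term of the sum gives
\begin{equation}\label{e:plower}
p(\omega)\geq c(1-\delta|\omega|)_+\min\bigl(|\omega|^{2N},|\omega|^{-1-\eta}\bigr).
\end{equation}
We call a real function \emph{$b$-dominated} if it equals $\int q(\omega)e^{\ii\omega t}\,d\omega$ with $|q|\leq bp$. We call $q$ its \emph{spectrum}.

\begin{theorem}\label{t:filter}
There are a set $Z$ as in \S\ref{s:rigid}, with $|Z|\leq L^5$, and functions $u:Z\to\R^N$ and $a:Z\to[0,\infty)$, with the following properties for every unit vector $G$.
\begin{itemize}
\item[(a)] We have $|u|\leq a$ and $\sum_za(z)\leq C$. Also $\sum_zu(z)P(z)=0$ for every polynomial $P$ of degree at most $2N$.
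\item[(b)] $\sum_zu(z)\sigma(t+G\cdot z)=\psi(t)G+B_G(t)$, where each coordinate of $B_G$ is $(C/L)$-dominated.
\item[(c)] For $\delta\leq s\leq1$ there is a $CL^{-\eta/2}$-dominated function $H_{G,s}$ such that
\[
\sum_za(z)\mathbf 1\{|t+G\cdot z|\leq s\}\leq CLs+H_{G,s}(t)\qquad(t\in\R).
\]
\end{itemize}
\end{theorem}

The small factor in (c) is what will control the difference between bits and hyperplanes. We first build the filter at one scale.

\begin{lemma}\label{l:onescale}
There are a set $Z_0$ of at most $CL^4\ell$ points in the ball of radius $2$, and functions $u_0:Z_0\to\R^N$ and $a_0\geq|u_0|$ on $Z_0$, such that for $|\zeta|\leq1/\delta$,
\begin{align}
\bigl|\hat u_0(\zeta)-\ii\zeta|\zeta|^{2N}\hat\varphi(|\zeta|)\bigr|&\leq CL^{-2}\min(1,|\zeta|^{2N+1}),\label{e:u0}\\
|\hat a_0(\zeta)|&\leq C(1+|\zeta|)^{-2}+CL^{-2}.\label{e:a0}
\end{align}
\end{lemma}

\begin{proof}
The vector field $\Gamma=-\nabla(-\Delta)^N\varphi$ has Fourier transform $\ii\zeta|\zeta|^{2N}\hat\varphi(|\zeta|)$. Fix a smooth probability density $\nu$, supported in the ball of radius $2$ and positive on the closed unit ball. Draw $T=\lceil C_0L^4\ell\rceil$ independent points $z_j$ from $\nu$, and put
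\[
u_1=\frac1T\sum_j\frac{\Gamma(z_j)}{\nu(z_j)}[z_j],\qquad a_1=\frac1T\sum_j[z_j].
\]
Consider $\hat a_1-\hat\nu$ and the derivatives of $\hat u_1-\hat\Gamma$ of order at most $2N+1$. By Hoeffding's inequality, at a given $\zeta$ each of these exceeds $L^{-2}$ in absolute value with probability at most $CL^{-cC_0}$. They are all $C$-Lipschitz. The ball of radius $1/\delta$ has an $L^{-2}$-net with at most $CL^{(d+2)N}$ points. So if $C_0$ is large, there is an outcome in which they are all at most $CL^{-2}$ on that ball.

At $\zeta=0$ this says that the moments of $u_1$ of order at most $2N$ are $O(L^{-2})$. Fix a finite subset of the unit ball on which no nonzero polynomial of degree at most $2N$ vanishes identically. It carries a vector measure $u_2$ with the same moments and with total variation $O(L^{-2})$. Take $u_0=u_1-u_2$ and $a_0=Ca_1+|u_2|$. Then \eqref{e:a0} holds, as does \eqref{e:u0} for $|\zeta|\geq1$. For $|\zeta|\leq1$, Taylor's theorem gives \eqref{e:u0}.
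\end{proof}

\begin{proof}[Proof of Theorem \ref{t:filter}]
Define
\[
u=\sum_\rho\rho^\eta\sum_{z\in Z_0}u_0(z)[\rho z],\qquad a=\sum_\rho\rho^\eta\sum_{z\in Z_0}a_0(z)[\rho z].
\]
Let $Z$ consist of $0$ and all points $\pm\rho z$ with $z\in Z_0$. Then $|Z|\leq CL^4\ell^2\leq L^5$. Part (a) follows from Lemma \ref{l:onescale} and $\sum_\rho\rho^\eta\leq C$.

The sum in (b) has spectrum $\frac1\pi(1-\delta|\omega|)_+\hat u(\omega G)/(\ii\omega)$. By \eqref{e:u0}, this differs from $p(\omega)G$ by at most
\[
CL^{-2}(1-\delta|\omega|)_+\min\bigl(|\omega|^{2N},|\omega|^{-1}\bigr).
\]
Since $|\omega|^\eta\leq L$ for $|\omega|\leq1/\delta$, \eqref{e:plower} bounds this by $(C/L)p(\omega)$.

For (c), let $J(t)=32t^{-2}\sin^2(t/4)$. It is nonnegative and at least $1$ on $[-1,1]$. Its spectrum is bounded and supported in $[-\frac12,\frac12]$. If $\rho\leq\sqrt Ls$ and $|t+\rho G\cdot z|\leq s$ for some $z\in Z_0$, then $|t|\leq Ls$. So the sum in (c) is at most
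\begin{equation}\label{e:majorant}
C(\sqrt Ls)^\eta J\Bigl(\frac t{Ls}\Bigr)+\sum_{\rho>\sqrt Ls}\rho^\eta\sum_{z\in Z_0}a_0(z)J\Bigl(\frac{t+\rho G\cdot z}s\Bigr).
\end{equation}
The spectrum of the first term is supported in $|\omega|\leq1/(2Ls)$, and it is bounded by $CL^{-\eta/2}(Ls)^{1+\eta}$. By \eqref{e:a0}, the spectrum of the second term is bounded by
\[
Cs\,\mathbf 1\{|\omega|\leq1/(2s)\}\sum_{\rho>\sqrt Ls}\rho^\eta\bigl((1+\rho|\omega|)^{-2}+L^{-2}\bigr).
\]
The frequencies $|\omega|<1$ contribute at most $CLs$ to \eqref{e:majorant}. For the first term, this follows from $(\sqrt Ls)^\eta\min(Ls,1)\leq Ls$.

Let $H_{G,s}$ be the contribution of the remaining frequencies, which lie in $1\leq|\omega|\leq1/(2\delta)$. There the first spectrum is at most $CL^{-\eta/2}|\omega|^{-1-\eta}$. The second is at most $CL^{-1/2}|\omega|^{-1-\eta}$, because
\[
s\rho^\eta(1+\rho|\omega|)^{-2}\leq\frac s\rho|\omega|^{-1-\eta},\qquad sL^{-2}\leq L^{-1}|\omega|^{-1-\eta}\quad\text{on its support}.
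\]
Now (c) follows from \eqref{e:plower}.
\end{proof}

\section{A Phase Transition for the Restricted Isometry Property}\label{s:phase}

We can now prove the lower bound. The point is that the losses in the exponents below do not depend on $d$.

\begin{theorem}\label{t:lower}
Let $d\geq2$, and let $L$ be a sufficiently large power of two. There is a set $\X\subset\mathbb S^{2d-1}$ of at most $L^{d+6}$ points such that every $L^{-d}$-RIP from $\X$ into $\ell_1^m$ has
\[
m\geq L^{2d-23}.
\]
\end{theorem}

Take $Z,u,a$ from Theorem \ref{t:filter} and $\X$ from \eqref{e:X}. Then $|\X|\leq2|\Lambda||Z|\leq L^{d+6}$. Given a $\delta$-RIP, take $f_i,G_i,G_i'$ from Theorem \ref{t:rigid}. Put $e_i(w)=|f_i(w)-\sigma(G_i\cdot w)|\leq2$. On $I\times\Z^N$ define
\begin{gather*}
\Phi(i,x)=\sum_zu(z)f_i(x+z),\qquad\Psi(i,x)=\psi(G_i\cdot x),\\
U(i,x)=\sum_za(z)e_i(x+z).
\end{gather*}
Thus $\Phi$ is the filtered cut, $\Psi$ is its ideal form, and $U$ measures the error. By Theorem \ref{t:filter}(a) and (b),
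\begin{equation}\label{e:decomp}
\Phi(i,x)=\Psi(i,x)G_i+B_{G_i}(G_i\cdot x)+R(i,x),\qquad|R|\leq U.
\end{equation}
The same $\Phi$ has a second decomposition, with $G_i',\Psi',R',U'$.

For a real function $A$ on $I\times\Z^N$, let $k_A(i,j)=\E_xA(i,x)A(j,x)$. Primed functions use $\mu'$ in place of $\mu$. Since $p$ and $\hat\mu$ are nonnegative,
\begin{equation}\label{e:positive}
k_\Psi(i,j)=\iint p(\omega)p(\omega')\hat\mu(\omega G_i-\omega'G_j)\,d\omega\,d\omega'\geq0.
\end{equation}
The same formula gives the first of the following two majorant principles, and the second is immediate:
\begin{equation}\label{e:principle}
\begin{aligned}
|k_A|&\leq b^2k_\Psi&&\text{if }A(i,x)=A_i(G_i\cdot x)\text{ with each }A_i\ b\text{-dominated},\\
|k_A|&\leq k_U&&\text{if }|A|\leq U.
\end{aligned}
\end{equation}
We will bound from above and below the quantity $Q=[\Psi,\Psi']$, where
\[
[A,A']^2=\E_x\E_y\bigl(\E_iA(i,x)A'(i,y)\bigr)^2=\E_{i,j}\,k_A(i,j)k_{A'}(i,j).
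\]
Here $i,j$ are independent, and $[A,A']$ is a seminorm in each argument. For a kernel $\kappa$ on $I\times I$, we write $\|\kappa\|$ for its operator norm on $L^2(I)$.

The first lemma records what the RIP says about $\Phi$.

\begin{lemma}\label{l:observed}
Each coordinate $\Phi_r$ of $\Phi$ satisfies
\[
\|k_{\Phi_r}\|\leq CL\delta,\qquad[\Phi_r,\Phi_r]\leq CL\delta.
\]
In the bracket, the first copy is taken with $\mu$ and the second with $\mu'$.
\end{lemma}

\begin{proof}
Put $T(x,y)=\sum_{z,z'}u_r(z)u_r(z')K(x+z,y+z')$. By Theorem \ref{t:rigid}(a),
\begin{equation}\label{e:T}
\E_i\Phi_r(i,x)\Phi_r(i,y)=T(x,y)+O(\delta)\qquad(x,y\in\Lambda\cup\Lambda').
\end{equation}
Both sides are bounded for all $x,y$, so the remaining pairs contribute negligibly below.

For $w\neq0$ we have $K(x,w)=\frac2\pi\arctan(x_\parallel/|x_\perp|)$, where $x_\parallel$ and $x_\perp$ are the components of $x$ along and across $w$. Its derivatives in $x$ of order $2N+1$ are at most $C|x_\perp|^{-2N-1}$. The vanishing moments of $u$ and Taylor's theorem give
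\begin{equation}\label{e:decay}
|T(x,y)|\leq C\sum_{z'}a(z')\bigl(1+\dist(x,\R(y+z'))\bigr)^{-2N-1}.
\end{equation}
The same holds with $x$ and $y$ exchanged. For any line through the origin, the sum of $(1+\dist(x,\text{line}))^{-2N-1}$ over $x\in\Lambda$ is at most $CL\ell$. By \eqref{e:mu} and its primed version,
\begin{equation}\label{e:schur}
\sup_y\E_x|T(x,y)|\leq CL\delta,\qquad\sup_x\E_y|T(x,y)|\leq CL\delta.
\end{equation}
As $T$ is symmetric, Schur's test bounds its norm on $L^2(\mu)$ by $CL\delta$. The kernel on the left of \eqref{e:T} has the same norm on $L^2(\mu)$ as $k_{\Phi_r}$ has on $L^2(I)$. This proves the first claim.

For the second claim we bound $\E_x\E_yT^2$. The event $|x|\leq\ell^3$ has probability at most $C\ell^{3N}\delta$. By \eqref{e:schur}, it contributes at most $CL\ell^{3N}\delta^2\leq L^2\delta^2$. The same is true of the event $|y|\leq\ell^3$.

Now let $x\in\Lambda$ and $y\in\Lambda'$ both have norm greater than $\ell^3$. They are within $\ell^2$ of two orthogonal subspaces. So $\dist(x,\R(y+z'))\geq|x|/2$ for all $z'\in Z$, and likewise with $x,y$ exchanged. The two forms of \eqref{e:decay} give $T^2\leq C|x|^{-2N-1}|y|^{-2N-1}$. By \eqref{e:mu}, these pairs contribute at most $C\delta^2$.
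\end{proof}

Call a kernel $\kappa$ on $I\times I$ \emph{admissible} if it is positive semidefinite and has nonnegative entries. The kernels $k_\Psi,k_U,k_{\Psi'},k_{U'}$ are admissible. For admissible $\kappa$ we use the semi-inner product
\[
\langle A_1,A_2\rangle_\kappa=\E_{i,j}\,\kappa(i,j)\,\E_xA_1(i,x)A_2(j,x),
\]
and its seminorm $\|\cdot\|_\kappa$. The next lemma is the main step. It bounds the error by a small multiple of the ideal term, plus an acceptable remainder.

\begin{lemma}\label{l:noise}
Uniformly over admissible kernels $\kappa$,
\[
\|U\|_\kappa\leq o(1)\|\Psi\|_\kappa+L^5\bigl(\delta\|\kappa\|\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put
\[
\delta_i=\delta+\max_{z\in Z}\E_x\,|G_i\cdot(x+z)|\,e_i(x+z).
\]
Then $\delta\leq\delta_i\leq CL$. By Theorem \ref{t:rigid}(b) and \eqref{e:soft}, $\E_i\delta_i\leq CL^7\delta$.

Write $U=\sum_sU_s$, where $s$ runs over the powers of two in $[\delta,1]$. For $\delta<s<1$, the piece $U_s$ contains the terms with $s/2<|G_i\cdot(x+z)|\leq s$. The piece $U_\delta$ contains those with $|G_i\cdot(x+z)|\leq\delta$, and $U_1$ those with $|G_i\cdot(x+z)|>1/2$. We have
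\begin{equation}\label{e:pieces}
\E_xU_s(i,x)\leq C\delta_i/s,\qquad0\leq U_s\leq CLs+H_s,\qquad|k_{H_s}|\leq CL^{-\eta}k_\Psi.
\end{equation}
The first bound is the definition of $\delta_i$ when $s>\delta$, and it is trivial when $s=\delta$. For $s<1$, the other two follow from Theorem \ref{t:filter}(c) and \eqref{e:principle}, with $H_s(i,x)=2H_{G_i,s}(G_i\cdot x)$. For $s=1$ take $H_s=0$.

Also divide $I$ into $O(\ell)$ sets $P=\{i:\Delta\leq\delta_i<2\Delta\}$, with $\Delta$ a power of two. Each satisfies $\Delta\,\mathbb P(P)\leq CL^7\delta$. Fix one piece $V=\mathbf 1_PU_s$. Since $\kappa$ and $V$ are nonnegative, we may apply the pointwise bound in \eqref{e:pieces} to one factor of $\|V\|_\kappa^2$. This gives
\begin{align*}
\|V\|_\kappa^2&\leq CLs\,\langle V,\mathbf 1_P\rangle_\kappa+\langle V,\mathbf 1_PH_s\rangle_\kappa\\
&\leq CL\Delta\,\E_{i,j}\,\kappa(i,j)\mathbf 1_P(i)\mathbf 1_P(j)+\|V\|_\kappa\|\mathbf 1_PH_s\|_\kappa\\
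&\leq CL^8\delta\|\kappa\|+CL^{-\eta/2}\|V\|_\kappa\|\Psi\|_\kappa.
\end{align*}
Therefore $\|V\|_\kappa\leq CL^4(\delta\|\kappa\|)^{1/2}+CL^{-\eta/2}\|\Psi\|_\kappa$. There are $O(\ell^2)$ pieces, and $\ell^2L^{-\eta/2}\to0$.
\end{proof}

\begin{lemma}\label{l:operator}
The kernels $k_\Psi,k_U,k_{\Psi'},k_{U'}$ have norm at most $CL^{10}\delta$.
\end{lemma}

\begin{proof}
Let $\chi\geq0$ be a unit vector in $L^2(I)$, and take $\kappa(i,j)=\chi(i)\chi(j)$. Then $\|\kappa\|=1$ and $\|A\|_\kappa^2=\langle\chi,k_A\chi\rangle$. Take the inner product of \eqref{e:decomp} with $G_i$. By Lemma \ref{l:observed}, applied to the vectors $\chi(i)G_{i,r}$, the left side has seminorm at most $C(L\delta)^{1/2}$. So \eqref{e:principle} and Lemma \ref{l:noise} give
\[
\|\Psi\|_\kappa\leq C(L\delta)^{1/2}+\frac CL\|\Psi\|_\kappa+\|U\|_\kappa\leq o(1)\|\Psi\|_\kappa+CL^5\delta^{1/2}.
\]
Thus $\|\Psi\|_\kappa\leq CL^5\delta^{1/2}$, and Lemma \ref{l:noise} gives the same bound for $\|U\|_\kappa$. The norm of an admissible kernel is attained at a nonnegative vector $\chi$, which finishes the proof.
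\end{proof}

\begin{lemma}\label{l:Q}
We have $Q\leq CL^{10}\delta$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:noise} with $\kappa=k_{\Psi'}$, and its primed version with $\kappa=k_\Psi$. With Lemma \ref{l:operator}, this gives
\[
[U,\Psi']+[\Psi,U']\leq o(1)Q+CL^{10}\delta.
\]
A third application, with $\kappa=k_{U'}$, gives
\[
[U,U']\leq o(1)[\Psi,U']+CL^{10}\delta\leq o(1)Q+CL^{10}\delta.
\]
Now expand $\E_i\,\Phi(i,x)\cdot\Phi(i,y)$, using \eqref{e:decomp} for the first factor and its primed version for the second. Its norm in $L^2(\mu\times\mu')$ is at most $CL\delta$ by Lemma \ref{l:observed}. The main term is
\[
\E_i\,(G_i\cdot G_i')\Psi(i,x)\Psi'(i,y).
\]
Every other term contains one of $B_{G_i},B_{G_i'},R,R'$. By \eqref{e:principle} and the bounds just proved, each has norm at most $o(1)Q+CL^{10}\delta$.

In the main term, replace $G_i\cdot G_i'$ by $b_i=\max(G_i\cdot G_i',1/2)$. Since $\psi$ is bounded, Theorem \ref{t:rigid}(c) shows that this changes the term by at most $CL^3\delta$. By \eqref{e:positive}, the new term has squared norm
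\[
\E_{i,j}\,b_ib_j\,k_\Psi(i,j)k_{\Psi'}(i,j)\geq Q^2/4.
\]
Hence $Q/2\leq o(1)Q+CL^{10}\delta$, and the lemma follows.
\end{proof}

\noindent\textbf{Solving for $m$.}
Suppose that $i$ and $j$ are in the same class, so that $G_i=G_j$. We have $\hat\mu(\zeta)\geq1-|\zeta|\,\E_x|x|\geq1/2$ for $|\zeta|\leq c/L$, and $p\geq c$ on $[1,2]$. So \eqref{e:positive} gives $k_\Psi(i,j)\geq c/L$, and likewise $k_{\Psi'}(i,j)\geq c/L$. There are at most $m$ classes, so independent $i,j$ share a class with probability at least $1/m$. All other pairs contribute nonnegatively to $Q^2$. With Lemma \ref{l:Q}, we obtain
\[
\frac c{L^2m}\leq Q^2\leq CL^{20}\delta^2.
\]
Thus $m\geq cL^{2d-22}\geq L^{2d-23}$, which proves Theorem \ref{t:lower}. \qed

\begin{proof}[Proof of Theorem \ref{t:main} and Corollary \ref{c:phase}]
Here $n$ and $\delta$ are again arbitrary. Take $d=\lceil35/\epsilon\rceil$, so that
\[
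\frac{2d-23}{d+6}=2-\frac{35}{d+6}\geq2-\epsilon.
\]
Put $M=\min(n,1/\delta)$, and let $L$ be the largest power of two with $L^{d+6}\leq M$. If $L$ is too small for Theorem \ref{t:lower}, then $M$ is bounded in terms of $\epsilon$, and the claim follows from $m_1\geq1$. Otherwise, the set in Theorem \ref{t:lower} has at most $n$ points, and every $\delta$-RIP on it is an $L^{-d}$-RIP. Therefore
\[
m_1(n,\delta)\geq L^{2d-23}\geq c_\epsilon M^{2-\epsilon}.
\]
This proves Theorem \ref{t:main}. Since $\epsilon$ is arbitrary, combining it with Theorem \ref{t:upper} gives Corollary \ref{c:phase}.
\end{proof}

\end{document}
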